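\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,tcolorbox}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\prob}{\mathrm{P}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\dto}{\xrightarrow{d}}
\newcommand{\pto}{\xrightarrow{\prob}}
\newcommand{\tc}{t^{\circ}}

\title{\textbf{On Wald Inference without Stability for Minimax Optimal Optimism-Based Bandit Algorithms}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Wald confidence intervals computed from bandit data are usually justified through the stability condition of Lai and Wei. Minimax optimal algorithms are now known to be unstable, which suggests that an experimenter must give up either optimal regret or the classical interval. We show that, with many arms, both can be kept. Consider the optimistic rule that adds the bonus $c\sqrt{T/K}/n$ to the sample mean of an arm pulled $n$ times. Its regret is $O(\sqrt{KT})$. We prove that, once $T/K$ is large, the unmodified two-sided Wald interval has coverage within $\varepsilon$ of nominal, at every level, for all but $r(\varepsilon)$ arms. The number $r(\varepsilon)$ does not depend on $K$, $T$ or the arm means. This holds although the pull counts can remain random and the sample means non-normal in the limit.

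We also prove a converse. In a class of indices that contains MOSS, every other bonus gives incorrect coverage for a positive fraction of the arms on some instances. Finally, for each fixed $K\ge2$ and each instance whose optimal arms share a variance, all two-sample Wald statistics under the same rule are asymptotically standard normal when computed at the round where the largest index was smallest.
\end{abstract}

\section{Introduction}

\noindent An adaptive experiment usually has two purposes. It should earn high reward while it runs, and it should leave data from which the arms can be assessed afterwards. Multi-armed bandit algorithms are built for the first purpose. Because their sample sizes depend on the observed rewards, they may invalidate the standard tools for the second.

In the $K$-armed bandit problem, arm $a\in[K]$ has i.i.d.\ rewards $X_{a,1},X_{a,2},\ldots$ with mean $\mu_a$ and variance $\sigma_a^2$, independently across arms. In round $t\le T$ the learner uses the past to choose an arm $A_t$ and observes its next reward. We write $n_{a,t}$, $\widehat\mu_{a,t}$ and $\widehat\sigma^2_{a,t}$ for the number of pulls, the sample mean and the sample variance of arm $a$ after $t$ rounds. With $\mu^\star:=\max_a\mu_a$ and $\Delta_a:=\mu^\star-\mu_a$, the regret is
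\[
\operatorname{Reg}(T):=\Ex\sum_{a=1}^K\Delta_a\,n_{a,T}.
\]
An algorithm is \emph{minimax optimal} if its worst-case regret is $O(\sqrt{KT})$. The standard example is MOSS \citep{audibert2009}.

The interval reported in practice is $\widehat\mu_{a,T}\pm z\,\widehat\sigma_{a,T}/\sqrt{n_{a,T}}$. Its nominal coverage is $2\Phi(z)-1$, and it covers $\mu_a$ when the Wald statistic
\[
Z_{a,T}:=\sqrt{n_{a,T}}\,(\widehat\mu_{a,T}-\mu_a)/\widehat\sigma_{a,T}
\]
lies in $[-z,z]$. The usual justification is the following condition of \citet{lai1982}, which implies $Z_{a,T}\dto N(0,1)$.

\begin{definition}
An algorithm is \emph{stable} if, for each arm $a$, there are non-random numbers $n^*_{a,T}\to\infty$ with $n_{a,T}/n^*_{a,T}\pto1$.
\end{definition}

\citet{praharaj2025} showed that MOSS and eight related optimism-based algorithms are unstable on identical arms. In their simulations the Wald interval undercovers for all of them. They asked whether an optimism-based algorithm can be both minimax optimal and stable, and \citet{chen2026} proved that no algorithm can. The reason for wanting stability, however, was valid inference. We therefore ask:
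\begin{center}
\emph{Can a minimax optimal optimism-based algorithm have valid Wald intervals?}
\end{center}

\subsection{Related Work}

\noindent Stability has been established for UCB \citep{kalvit2021}, also with a growing number of arms \citep{khamaru2024,han2024}, and for modifications of Thompson sampling and of mirror descent \citep{yan2026,halder2026}. These guarantees come with worst-case regret above the minimax rate. \citet{chen2026} and \citet{wangye2026} show that a trade-off of this kind is unavoidable: worst-case regret times the worst-case standard deviation of the pull counts is $\Omega(T^{3/2})$. \citet{han2026} describes the unstable limit of Thompson sampling. For stable index algorithms, \citet{wangchen2026} compute the leading bias of $Z_{a,T}$ and observe that its first-order effect cancels in two-sided tests. The cancellation in this paper is exact, and it occurs when the bias is of constant order. Another line of work changes the estimator instead of the algorithm \citep{zhang2020,hadad2021}.

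Several of our ingredients are known. An index of the form ``sample mean plus a multiple of $1/n$'' is the Gaussian reward-biased maximum likelihood index of \citet{liu2020}, who take a multiple that grows logarithmically in time. Describing an index policy through the times at which each arm falls to a common level is standard; \citet{li2025} use this description for greedy selection among many alternatives. The chi-squared laws associated with the inverse Gaussian distribution are due to \citet{tweedie1957} and \citet{shuster1968}. For the effect of a single stopping rule on likelihood statistics and on coverage, see \citet{barndorff1984} and \citet{woodroofe1986}. What we add is that these laws survive competition among arms for a fixed budget, and that they single out one bonus.

\subsection{Contributions}

\noindent Section~\ref{sec:alg} introduces the algorithm and records its regret bound. Section~\ref{sec:idea} explains how coverage can hold without normality. Our main result, Theorem~\ref{thm:wald}, shows that squared Wald statistics are asymptotically independent $\chi^2_1$ variables, uniformly over instances, for all arms except a few near the top. To our knowledge, it is the first guarantee of asymptotically exact Wald coverage at tied arms for a minimax optimal algorithm. Corollary~\ref{cor:tied} gives the explicit unstable, non-normal limit on identical arms. Theorem~\ref{thm:unique} shows that no other MOSS-type bonus has this property. Theorem~\ref{thm:fixed} gives a central limit theorem for treatment effects when $K$ is fixed.

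\section{MOSS-Type Indices and the Head-Start Algorithm}\label{sec:alg}

\noindent Let $m:=T/K\ge1$. We consider algorithms that pull an arm with the largest index
\begin{equation}\label{eq:index}
U_a(t)=\widehat\mu_{a,t}+\frac1{\sqrt m}\,\psi\Big(\frac{n_{a,t}}m\Big).
\end{equation}
An arm that has not been pulled has index $+\infty$, and ties may be broken by any rule.

\begin{definition}\label{def:profile}
A \emph{bonus profile} is a continuous nonincreasing function $\psi:(0,\infty)\to[0,\infty)$ such that $\psi(\infty)=0$, $\psi$ is continuously differentiable with $\psi'<0$ on $\{\psi>0\}$, and $s\psi(s)^2\ge3\log\log(1/s)$ for all small $s$.
\end{definition}

The last condition keeps the bonus above the iterated-logarithm fluctuations of the first rewards. Table~\ref{tab:profiles} lists three examples.

\begin{table}[ht]
\centering
\caption{Bonus profiles}\label{tab:profiles}
\renewcommand{\arraystretch}{1.6}
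\begin{tabular}{ll}
\toprule
\textbf{Algorithm} & $\psi(s)$\\
\midrule
MOSS \citep{audibert2009} & $\sqrt{\log^+(1/s)/s}$\\
Gaussian KL-UCB++ \citep{menard2017} & $\sqrt{2\log^+\!\big(s^{-1}[1+(\log^+s^{-1})^2]\big)/s}$\\
Head-Start & $c/s$\\
\bottomrule
\end{tabular}
\end{table}

The third rule is greedy after crediting every arm with an initial reward $x:=c\sqrt m$, which explains the name. The constant $c>0$ is fixed throughout.

\begin{algorithm}[H]
\caption{Head-Start}\label{alg:hs}
\DontPrintSemicolon
\KwIn{Number of arms $K$; horizon $T$; constant $c>0$.}
Set $x=c\sqrt{T/K}$ and pull each arm once.\;
\For{$t=K,\ldots,T-1$}{Pull an arm $A_{t+1}$ that maximizes $U_a(t)=\widehat\mu_{a,t}+x/n_{a,t}$.\;}
\end{algorithm}

\paragraph{Assumption A.} For a fixed $\sigma_0>0$ and every arm $a$:
\begin{enumerate}[label=(A\arabic*),nosep]
\item $\Ex\, e^{\lambda(X_{a,1}-\mu_a)}\le e^{\lambda^2/2}$ for all real $\lambda$;
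\item $\Delta_a\le1$;
\item $\sigma_a\ge\sigma_0$.
\end{enumerate}

\medskip
\noindent The regret bound is elementary, and we include a proof in Appendix~\ref{app:aux}.

\begin{prop}\label{prop:regret}
Under (A1) and (A2), for all $T\ge K$, Algorithm~\ref{alg:hs} satisfies
\[
\operatorname{Reg}(T)\le\Big(c+\frac1{2c}\Big)\sqrt{KT}+K\Big(1+\sqrt{2\log(T/K)}\Big)\le\Big(c+\frac1{2c}+2\Big)\sqrt{KT}.
\]
\end{prop}

\section{Inference in Multi-Armed Bandits without Stability}\label{sec:idea}

\noindent A two-sided interval depends on $Z_{a,T}$ only through $Z_{a,T}^2$. Its validity thus requires a $\chi_1^2$ limit, which is weaker than a normal limit. Two observations show where such a limit can come from.

First, an index policy lowers all arms to a common level. Let $u_a(n)$ be the index~\eqref{eq:index} of arm $a$ after its first $n$ rewards. For a level $\beta\in\mathbb R$, put
\[
\tau_a[\beta]:=\min\{n\ge1:u_a(n)\le\beta\}\in\mathbb N\cup\{\infty\},\qquad F[\beta]:=\sum_{a=1}^K\tau_a[\beta].
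\]
Each $\tau_a[\beta]$ is nonincreasing in $\beta$ and depends only on the rewards of arm $a$.

\begin{lemma}\label{lem:level}
If $F[\beta]\le t$, then $n_{a,t}\ge\tau_a[\beta]$ for all $a$. If $F[\beta]\ge t$, then $n_{a,t}\le\tau_a[\beta]$ for all $a$. Moreover, $F[\beta]$ is the first time at which all indices are at most $\beta$.
\end{lemma}
\begin{proof}
An arm with fewer than $\tau_a[\beta]$ pulls has index above $\beta$, and an arm with exactly $\tau_a[\beta]$ pulls does not. Hence no arm passes its count $\tau_a[\beta]$ until every arm has reached its own. This happens at time $F[\beta]$.
\end{proof}

Second, under Algorithm~\ref{alg:hs} the time $\tau_a[\beta]$ is the first passage of a random walk across a \emph{straight line}. For a standard Brownian motion $B$, $\sigma>0$ and $\gamma\in\mathbb R$, let
\begin{equation}\label{eq:H}
H(\gamma):=\inf\{s>0:1+\sigma B(s)\le\gamma s\}.
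\end{equation}
Writing $\varphi$ for the standard normal density, the Bachelier--L\'evy formula states that
\begin{equation}\label{eq:BL}
\prob(H(\gamma)\in ds)=\frac{1}{\sigma s^{3/2}}\,\varphi\Big(\frac{\gamma s-1}{\sigma\sqrt s}\Big)\,ds,\qquad0<s<\infty.
\end{equation}
The total mass is $1$ if $\gamma\ge0$ and $e^{2\gamma/\sigma^2}$ if $\gamma<0$. For $\gamma>0$ this is the inverse Gaussian law with mean $1/\gamma$ and variance $\sigma^2/\gamma^3$.

\begin{lemma}[\citealp{shuster1968,chhikara1974}]\label{lem:ig}
For $\gamma\ge0$, the variable $Z=B(H(\gamma))/\sqrt{H(\gamma)}$ has density
\begin{equation}\label{eq:skew}
\varphi(z)\Big(1-\frac{z}{\sqrt{z^2+4\gamma/\sigma^2}}\Big).
\end{equation}
In particular, $Z^2\sim\chi_1^2$ for every $\gamma\ge0$ and $\sigma>0$.
\end{lemma}
\begin{proof}
The increasing map $z=(\gamma s-1)/(\sigma\sqrt s)$ has derivative $(\gamma s+1)/(2\sigma s^{3/2})$. It turns~\eqref{eq:BL} into $2\varphi(z)/(\gamma s+1)$. This equals~\eqref{eq:skew}, because $z^2+4\gamma/\sigma^2=(\gamma s+1)^2/(\sigma^2s)$. The difference between~\eqref{eq:skew} and $\varphi$ is an odd function.
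\end{proof}

\begin{lemma}[\citealp{tweedie1957}]\label{lem:tweedie}
Let $H_1,\ldots,H_p$ be independent copies of $H(\gamma)$ with $\gamma>0$. Then
\[
Q(H_1,\ldots,H_p):=\frac1{\sigma^2}\Big(\sum_{j}\frac1{H_j}-\frac{p^2}{\sum_jH_j}\Big)
\]
has the $\chi^2_{p-1}$ law and is independent of $\sum_jH_j$.
\end{lemma}

The law of $Z^2$ in Lemma~\ref{lem:ig} does not involve the slope, so the final level of the algorithm need not converge to a constant. Two difficulties remain. The final level depends on the rewards of the arm under study. It may also lie below the mean of that arm, which corresponds to $\gamma<0$. We show that both effects vanish if the arm is far from optimal or has many competitors that are at least as good.

\section{Validity of Wald Inference at the Minimax Rate}\label{sec:main}

\noindent Define the \emph{depth} of arm $a$ by
\[
\rho_a:=\#\{i\in[K]:\mu_i\ge\mu_a\}+\Delta_a\sqrt{T/K}.
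\]
In any instance, at most $r$ arms have depth at most $r$. If all means are equal, every arm has depth $K$.

\begin{tcolorbox}
\begin{theorem}\label{thm:wald}
Run Algorithm~\ref{alg:hs} on any sequence of bandit problems that satisfy Assumption~A and have $T/K\to\infty$. Fix $p$, and in each problem choose distinct arms $a_1,\ldots,a_p$ with $\min_j\rho_{a_j}\to\infty$. Then
\[
\big(Z_{a_1,T}^2,\ldots,Z_{a_p,T}^2\big)\dto(V_1,\ldots,V_p),\qquad V_1,\ldots,V_p\ \text{i.i.d.}\ \chi_1^2 .
\]
\end{theorem}
\end{tcolorbox}

\noindent We prove the theorem in Section~\ref{sec:proof}. The number of arms, the means and the reward laws may all change along the sequence. The variances may be unequal and unknown, and $T/K$ may diverge arbitrarily slowly. This gives the following uniform statement.

\begin{corollary}\label{cor:uniform}
For every $\varepsilon>0$ there is $r=r(\varepsilon,c,\sigma_0)$ with the following property. For all $K$, all $T\ge rK$ and all instances satisfying Assumption~A, every arm with $\rho_a>r$ satisfies
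\[
\sup_{z>0}\big|\prob(|Z_{a,T}|\le z)-(2\Phi(z)-1)\big|\le\varepsilon
\]
under Algorithm~\ref{alg:hs}. In particular, at most $r$ arms violate this bound. Moreover, if $K\to\infty$ and $T/K\to\infty$, the fraction of the $K$ Wald intervals that cover their means tends to the nominal level in probability.
\end{corollary}

The next corollary shows that having many arms has not restored stability.

\begin{corollary}\label{cor:tied}
Run Algorithm~\ref{alg:hs} on arms with a common $1$-sub-Gaussian reward law of variance $\sigma^2>0$, and let $K\to\infty$ and $T/K\to\infty$. For every arm, $n_{a,T}/(T/K)$ converges in law to the inverse Gaussian distribution with mean $1$ and variance $\sigma^2/c^2$, and $Z_{a,T}$ converges to the law~\eqref{eq:skew} with $\gamma=c^2$. Thus no arm is stable and no Wald statistic $Z_{a,T}$ is asymptotically normal, yet every two-sided Wald interval is asymptotically exact.
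\end{corollary}

\noindent Both corollaries are proved in Appendix~\ref{app:aux}. The conclusion also depends on the precise form of the bonus.

\begin{tcolorbox}
\begin{theorem}\label{thm:unique}
Let $\psi$ be a bonus profile that is not of the form $c/s$. There are $\varepsilon>0$ and $z>0$ with the following property. Along any sequence with $K\to\infty$ and $T/K\to\infty$, there are unit-variance Gaussian instances with gaps at most $1$ on which, eventually, at least $\varepsilon K$ arms satisfy
\[
\big|\prob(|Z_{a,T}|\le z)-(2\Phi(z)-1)\big|\ge\varepsilon
\]
under the index~\eqref{eq:index}.
\end{theorem}
\end{tcolorbox}

\noindent The proof is in Appendix~\ref{app:unique}. Together, the two theorems give a dichotomy. The worst-case number of miscalibrated intervals is bounded for $\psi(s)=c/s$. It is of order $K$ for every other profile, including those of MOSS and KL-UCB++.

We now turn to the regime of \citet{praharaj2025}, in which $K$ and the instance are fixed. Here Theorem~\ref{thm:wald} says nothing about tied optimal arms. Comparisons between arms can nevertheless be made with the classical formulas. Let $\tc$ be the first $t\in\{K,\ldots,T\}$ that minimizes $\max_aU_a(t)$. Barring ties between indices, all rounds after $\tc$ go to a single arm. The algorithm still runs for $T$ rounds, and only the analysis omits that final run.

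\begin{tcolorbox}
\begin{theorem}\label{thm:fixed}
Fix $K\ge2$ and an instance satisfying Assumption~A whose optimal arms have a common variance $\sigma^2$. Under Algorithm~\ref{alg:hs}, as $T\to\infty$:
\begin{enumerate}[label=(\alph*)]
\item For all arms $a\ne b$,
\[
\frac{\widehat\mu_{a,\tc}-\widehat\mu_{b,\tc}-(\mu_a-\mu_b)}{\sqrt{\widehat\sigma_{a,\tc}^2/n_{a,\tc}+\widehat\sigma_{b,\tc}^2/n_{b,\tc}}}\dto N(0,1).
\]
\item For every set $J$ of at least two optimal arms, with pooled mean $\bar\mu$ and pooled variance $\widehat\sigma^2$ at time $\tc$, we have $\widehat\sigma^{-2}\sum_{a\in J}n_{a,\tc}(\widehat\mu_{a,\tc}-\bar\mu)^2\dto\chi^2_{|J|-1}$.
\item For every arm, $n_{a,T}/n_{a,\tc}=O_\prob(1)$. For suboptimal arms this ratio tends to $1$ in probability.
\end{enumerate}
\end{theorem}
\end{tcolorbox}

\noindent The proof is in Appendix~\ref{app:fixed}. The variance condition is automatic for Bernoulli rewards and for identical arms. Part (a) justifies one-sided and two-sided inference on every treatment effect, and part (b) justifies the usual analysis of variance. Part (c) says that the standard errors keep their order.

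\subsection{Illustrative calculations}\label{sec:calc}

\noindent Take $\sigma=1$ and $c=1/\sqrt2$, which minimizes the bound in Proposition~\ref{prop:regret}. On many identical arms, the limiting standard deviation of a pull count is $\sqrt2$ times its mean. Integrating~\eqref{eq:skew} gives, for $z>0$,
\[
\lim\prob(\pm Z_{a,T}>z)=\Phi(-z)\mp e\,\Phi\big(-\sqrt{z^2+2}\big).
\]
At $z=1.96$, the upper tail is about $0.4\%$ and the lower tail is about $4.6\%$. Each is far from $2.5\%$, but they sum to the nominal $5\%$.

The exceptional arms in Corollary~\ref{cor:uniform} do occur. Add to $K-1$ standard Gaussian arms one unit-variance Gaussian arm with mean $(c^2+1)/x$. By the proof of Corollary~\ref{cor:tied}, the other arms use up the budget at level $(c^2+o_\prob(1))/x$. The added arm therefore faces the slope $\gamma=-1$. With limiting probability $e^{-2}\approx0.135$ it is stopped at a finite time $H$, and then $|Z|=(H+1)/\sqrt H\ge2$. Its $95\%$ interval thus misses with limiting probability at least $0.135$.

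\section{Proof of Theorem~\ref{thm:wald}}\label{sec:proof}

\noindent The proof has three main steps.
\begin{enumerate}[label=(\alph*),nosep]
\item Arms with $\Delta_a\gg1/x$ are stable.
\item For the remaining arms, the final level can be replaced by a level computed from other arms, and this level is asymptotically not below their means.
\item Conditionally on that level, Lemma~\ref{lem:ig} applies.
\end{enumerate}

\medskip
Let $\xi_{a,n}:=X_{a,n}-\mu_a$, $W_a(n):=\sum_{k\le n}\xi_{a,k}$ and $d_a:=x\Delta_a$. We measure levels from $\mu^\star$ in units of $1/x$, and write
\begin{equation}\label{eq:tau}
\tau_a(g):=\tau_a[\mu^\star+g/x]=\min\big\{n\ge1:x+W_a(n)\le(g+d_a)\,n/x\big\},\qquad F(g):=\sum_a\tau_a(g).
\end{equation}
The following estimates are proved in Appendix~\ref{app:aux}.

\begin{lemma}\label{lem:walk}
Assume (A1) and let $\gamma=g+d_a$.
\begin{enumerate}[label=(\roman*)]
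\item If $\gamma<0$, then $\prob(\tau_a(g)<\infty)\le e^{2\gamma}$.
\item If $\gamma>0$, then $\prob(\tau_a(g)>n)\le e^{-\gamma^2n/(8x^2)}$ for integers $n\ge2x^2/\gamma$. Consequently, $\Ex\,\tau_a(g)\le1+x^2(2/\gamma+8/\gamma^2)$.
\item For all $C,\eta>0$ there are $c_0,x_0>0$ such that, if $|\gamma|\le C$ and $x\ge x_0$, then
\[
\prob\big(\tau_a(g-\eta)\ge\tau_a(g)+c_0x^2\big)\ge1/4 .
\]
The event is understood to hold when $\tau_a(g)=\infty$.
\end{enumerate}
\end{lemma}

Fix $y>0$. Apply (i) to an optimal arm, and apply (ii) with Markov's inequality. Since $Kx^2=c^2T$,
\begin{equation}\label{eq:tight}
\prob(F(-y)<\infty)\le e^{-2y},\qquad \prob(F(y)\ge T)\le\frac1m+\frac{2c^2}y+\frac{8c^2}{y^2}.
\end{equation}
Outside these two events, Lemma~\ref{lem:level} gives $\tau_a(y)\le n_{a,T}\le\tau_a(-y)$ for all $a$.

Let $J=\{a_1,\ldots,a_p\}$. It suffices to find, within any subsequence, a further subsequence along which the conclusion holds. We may therefore assume that $\sigma_a\to\bar\sigma_a\in[\sigma_0,1]$ and $d_a\to\bar d_a\in[0,\infty]$ for each $a\in J$. Let $J_\infty$ be the set of arms in $J$ with $\bar d_a=\infty$, and let $J_0=J\setminus J_\infty$.

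\paragraph{Step (a).} For $a\in J_\infty$, put $n_a^*:=\lceil x/\Delta_a\rceil$. Then $n^*_a\ge x\to\infty$ and $n_a^*/x^2\to0$. By Kolmogorov's inequality, $\max_{n\le2n_a^*}|W_a(n)|=o_\prob(x)$. For fixed $g$, the right side of the inequality in~\eqref{eq:tau} equals $(1+o(1))\,xn/n_a^*$. Hence $\tau_a(g)/n_a^*\pto1$ for every $g$, and~\eqref{eq:tight} gives $n_{a,T}/n_a^*\pto1$. Applying Kolmogorov's inequality to the increments of $W_a$ near $n_a^*$ yields
\begin{equation}\label{eq:far}
\frac{W_a(n_{a,T})}{\sigma_a\sqrt{n_{a,T}}}=\frac{W_a(n^*_a)}{\sigma_a\sqrt{n^*_a}}+o_\prob(1).
\end{equation}
The leading term depends only on the rewards of arm $a$. It tends to $N(0,1)$ by Lyapunov's theorem. If $J_0$ is empty, we pass directly to the last paragraph of the proof.

\paragraph{Step (b).} Let $d:=\min_{a\in J_0}d_a$, which is bounded, and let $I:=\{i\notin J:d_i\le d\}$. The arm attaining $d$ has diverging depth and a bounded rescaled gap, so $|I|\to\infty$. Fix $\eta\in(0,1)$ and define
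\[
F_0(g):=\sum_{i\notin J}\tau_i(g),\qquad\Gamma:=\max\{g\in\eta\mathbb Z:F_0(g)\ge T\}.
\]
Almost surely, $F_0(g)=K-p<T$ for large $g$ and $F_0(g)=\infty$ for very negative $g$, so $\Gamma$ is well defined. It is independent of the rewards of the arms in $J$. By~\eqref{eq:tight},
\begin{equation}\label{eq:Gup}
\prob(\Gamma\ge y)\le1/m+2c^2/y+8c^2/y^2\qquad\text{for all }y>0.
\end{equation}
We claim that, with probability tending to one,
\begin{equation}\label{eq:sandwich}
\Gamma\ge-d-2\eta\qquad\text{and}\qquad\tau_a(\Gamma+3\eta)\le n_{a,T}\le\tau_a(\Gamma)\quad\text{for all }a\in J.
\end{equation}

For the first assertion, take a grid point $g\in[-d-2\eta,-d-\eta]$. Each $i\in I$ has $g+d_i\le-\eta$. By Lemma~\ref{lem:walk}(i) and independence, $\prob(F_0(g)<\infty)\le e^{-2\eta|I|}\to0$.

The upper bound on $n_{a,T}$ follows from Lemma~\ref{lem:level}, because $F(\Gamma)\ge F_0(\Gamma)\ge T$.

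For the lower bound, fix $y>0$. The interval $[-d-2\eta,y]$ contains a bounded number of grid points $g$, and $g+3\eta+d_i$ is bounded for these $g$ and for $i\in I$. Apply Lemma~\ref{lem:walk}(iii) to the independent arms in $I$, and use Chebyshev's inequality. With probability tending to one, all these grid points satisfy
\[
F_0(g+2\eta)\ge F_0(g+3\eta)+c_0x^2|I|/8,
\]
where $c_0>0$ does not change along the sequence. Suppose in addition that $-d-2\eta\le\Gamma\le y$. Since $F_0(\Gamma+2\eta)<T$ and $\Gamma+3\eta\ge\eta-d$, we obtain
\[
F(\Gamma+3\eta)\le T-c_0x^2|I|/8+\sum_{a\in J}\tau_a(\eta-d).
\]
Eventually $d_a\ge d$ for all $a\in J$, so the last sum is $O_\prob(x^2)$ by Lemma~\ref{lem:walk}(ii). As $|I|\to\infty$, the right side is at most $T$ with probability tending to one. Lemma~\ref{lem:level} then gives the lower bound. Letting $y\to\infty$ and using~\eqref{eq:Gup} proves~\eqref{eq:sandwich}.

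\paragraph{Step (c).} By a diagonal argument, \eqref{eq:sandwich} continues to hold with probability tending to one if $\eta\to0$ slowly enough. The bound~\eqref{eq:Gup} does not involve $\eta$. Hence $\Gamma$ is tight. Along a further subsequence, $\Gamma\dto G$, where $G+\bar d_a\ge0$ almost surely for all $a\in J_0$.

The noise variables have uniformly bounded third moments. By the invariance principle for triangular arrays,
\[
\big(x^{-1}W_a(\lfloor x^2s\rfloor)\big)_{s\ge0}\dto\bar\sigma_aB_a,\qquad a\in J_0,
\]
where the $B_a$ are standard Brownian motions. The variable $\Gamma$, these walks, and the leading terms in~\eqref{eq:far} are mutually independent. They therefore converge jointly, with independent limits.

Let $H_a$ be the time~\eqref{eq:H} for $\bar\sigma_aB_a$ and the slope $\gamma_a=G+\bar d_a\ge0$. Almost surely $0<H_a<\infty$, and the function $1+\bar\sigma_aB_a(s)-\gamma_as$ is positive before $H_a$ and takes negative values immediately after $H_a$. At such a path, the passage time is continuous under locally uniform changes of the path and small changes of the slope. Thus $\tau_a(\Gamma)/x^2$ and $\tau_a(\Gamma+3\eta)/x^2$ both converge to $H_a$, jointly with the variables above. By~\eqref{eq:sandwich}, so does $n_{a,T}/x^2$. It follows that
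\[
\frac{W_a(n_{a,T})}{\sigma_a\sqrt{n_{a,T}}}\dto\frac{B_a(H_a)}{\sqrt{H_a}},\qquad a\in J_0,
\]
jointly with~\eqref{eq:far}. Given $G$, all $p$ limits are independent, and by Lemma~\ref{lem:ig} their squares are $\chi_1^2$. This conditional law of the squares does not depend on $G$, so it is also their unconditional law.

\paragraph{Estimated variances.} For all $a\in J$ we have shown that $n_{a,T}\to\infty$ in probability. Fourth moments of the noise are uniformly bounded. The H\'ajek--R\'enyi inequality then gives, for an absolute constant $C$ and all $\delta>0$,
\[
\prob\Big(\sup_{n\ge n_0}\Big|\frac1n\sum_{k\le n}\xi_{a,k}^j-\Ex\,\xi_{a,1}^j\Big|>\delta\Big)\le\frac C{n_0\delta^2},\qquad j=1,2.
\]
With (A3), this shows that $\widehat\sigma_{a,T}/\sigma_a\pto1$, which completes the proof. \qed

\section{Discussion}

\noindent Minimax optimal regret is incompatible with stability, but with many arms it is compatible with asymptotically exact two-sided Wald coverage outside a few leading arms. Among MOSS-type indices, what decides coverage is the shape of the bonus, and only the shape $1/n$ works. With few arms, the same bonus gives normal limits for treatment effects once the final run is omitted.

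The results have limits. One-sided intervals for individual tied arms are not valid, and the exceptional arms of Section~\ref{sec:calc} can include the best one. Theorem~\ref{thm:fixed} is pointwise in the instance. We give no rate for $r(\varepsilon)$, and Theorem~\ref{thm:unique} does not determine the sign of the coverage error. Finally, on a fixed instance the algorithm pulls a suboptimal arm about $x/\Delta_a$ times, so its regret there is of order $\sqrt T$ rather than $\log T$. It would be useful to know whether the coverage guarantee extends to a version with logarithmic regret, or to one that does not know $T$.

\appendix

\section{Proof of Theorem~\ref{thm:unique}}\label{app:unique}

\noindent Let $B$ be a standard Brownian motion and let $Y(s):=B(s)/s+\psi(s)$. By Definition~\ref{def:profile} and the law of the iterated logarithm, $Y(0+)=\infty$ and $Y(\infty)=0$ almost surely. For $g>0$, define
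\[
R(g):=\inf\{s>0:Y(s)\le g\}\in(0,\infty),\qquad\zeta_g(s):=\sqrt s\,\big(g-\psi(s)\big).
\]
Then $B(R(g))/\sqrt{R(g)}=\zeta_g(R(g))$. We first show that the square of this variable is $\chi^2_1$ for all $g$ only if $\psi(s)=c/s$. We then realize it as the limit of a positive fraction of the Wald statistics.

\subsection*{Preliminaries}

For small $s_1$, the event that $Y>1$ on $(0,s_1]$ and $B(s_1)>s_1$ has positive probability. Since $\psi\ge0$, the Markov property at $s_1$ shows that, for all $s_2,\eta>0$,
\begin{equation}\label{eq:positive}
\prob(R(1)>s_2)>0,\qquad\prob\big(Y(s)>-\eta\text{ for all }s\big)>0 .
\end{equation}

The time $R(g)$ is the first passage of $B(s)-gs$ to the curve $-s\psi(s)$. If this passage occurs at time $s$, the likelihood ratio of drift $-g$ to drift $-1$ is
\[
\exp\big\{(g-1)s\psi(s)-(g^2-1)s/2\big\}=\varphi(\zeta_g(s))/\varphi(\zeta_1(s)).
\]
By Girsanov's theorem, there is thus a single measure $\pi$ on $(0,\infty)$, finite on compact sets, with
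\begin{equation}\label{eq:pi}
\prob(R(g)\in ds)=\varphi(\zeta_g(s))\,\pi(ds)\qquad\text{for all }g>0 .
\end{equation}
By Scheff\'e's lemma, the law of $R(g)$ is continuous in $g$. Since $R$ is monotone, it is almost surely continuous at each fixed $g>0$.

\subsection*{A functional equation for the bonus}

\begin{lemma}\label{lem:rigid}
If $\zeta_g(R(g))^2\sim\chi_1^2$ for every $g>0$, then $\psi(s)=c/s$ for some $c>0$.
\end{lemma}

\begin{proof}
By~\eqref{eq:pi} and the symmetry of $\varphi$, the hypothesis says that the image of $\pi$ under $|\zeta_g|$ is twice Lebesgue measure. That is,
\begin{equation}\label{eq:strip}
\pi\{s:|\zeta_g(s)|\le z\}=2z\qquad\text{for all }g,z>0 .
\end{equation}

Suppose that $\psi$ vanishes on some $[s_2,\infty)$. There $\zeta_g(s)=g\sqrt s$. Letting $g\downarrow0$ and then $z\downarrow0$ in~\eqref{eq:strip} gives $\pi[s_2,\infty)=0$, which contradicts~\eqref{eq:positive}. Hence $\psi>0$ everywhere, and $k(s):=-\sqrt s\,\psi'(s)$ is positive and continuous. Note that
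\begin{equation}\label{eq:deriv}
\zeta_g'(s)=k(s)+\zeta_g(s)/(2s).
\end{equation}

Fix $s_0>0$ and take $g=\psi(s_0)$. The function $\zeta_g$ vanishes only at $s_0$, where its derivative is $k(s_0)>0$. It tends to $-\infty$ at $0$ and to $+\infty$ at $\infty$. For small $z$, the set in~\eqref{eq:strip} is therefore an interval $[s_-(z),s_+(z)]$. Its endpoints are continuously differentiable in $z$ and satisfy
\[
\zeta_g(s_\pm(z))=\pm z,\qquad s_\pm(z)=s_0\pm z/k(s_0)+o(z).
\]
It follows from~\eqref{eq:strip} that $\pi[s_0-h,s_0+h]/(2h)\to k(s_0)$ as $h\downarrow0$, and this holds at every $s_0$. A locally finite measure whose symmetric derivative is finite everywhere is absolutely continuous, with that derivative as its density \citep[Theorems 7.14 and 7.15]{rudin1987}. Hence $\pi(ds)=k(s)\,ds$.

Integrate~\eqref{eq:deriv} over $[s_-(z),s_+(z)]$. The left side gives $2z$, and so does the integral of $k$, by~\eqref{eq:strip}. Thus
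\[
\int_{s_-(z)}^{s_+(z)}\frac{\zeta_g(s)}s\,ds=0\qquad\text{for all small }z.
\]
Differentiating gives $z(s_+'/s_++s_-'/s_-)=0$. Therefore $s_+(z)s_-(z)=s_0^2$.

Put $w=\sqrt{s_+}/(\sqrt{s_+}+\sqrt{s_-})$, and consider the identity
\begin{equation}\label{eq:mean}
f(s_0)=wf(s_+)+(1-w)f(s_-).
\end{equation}
It holds for $f=\psi$, because $\zeta_g(s_+)+\zeta_g(s_-)=0$. It holds for $f(s)=1/s$, because $s_+s_-=s_0^2$. It also holds for constants.

Given a compact interval in $(0,\infty)$, choose $c$ and $c'$ so that $f(s)=\psi(s)-c/s-c'$ vanishes at both endpoints. If $f$ had a positive maximum on the interval, then~\eqref{eq:mean} would fail for small $z$ at the largest maximizer $s_0$. A negative minimum is excluded in the same way. So $\psi$ is an affine function of $1/s$ on every compact interval, and hence on $(0,\infty)$. Finally, $\psi(\infty)=0$ forces $c'=0$.
\end{proof}

\subsection*{Construction of the instances}

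Suppose that $\psi$ is not of the form $c/s$. By Lemma~\ref{lem:rigid}, there are $g>0$ and a continuity point $z>0$ of the law of $|\zeta_g(R(g))|$ such that
\begin{equation}\label{eq:wrong}
\prob\big(|\zeta_g(R(g))|\le z\big)\ne2\Phi(z)-1 .
\end{equation}
For $\gamma>0$, let $v(\gamma):=\inf\{s:\psi(s)\le\gamma/2\}$. This function is nonincreasing and tends to $0$ as $\gamma\to\infty$. Choose $\varepsilon_0\in(0,1/2]$ with $\varepsilon_0(v(g)+8/g^2)\le1/2$.

Take $\lceil\sqrt K\rceil$ \emph{top} arms with mean $0$, and $\lceil\varepsilon_0K\rceil$ \emph{test} arms with mean $-g/\sqrt m$. Give all other arms mean $-1$. Write $W_a(n)=\sqrt m\,B_a(n/m)$ for independent Brownian motions $B_a$, and define $Y_a$ and $R_a$ from $B_a$ as above. Then $u_a(n)=\mu_a+Y_a(n/m)/\sqrt m$.

Fix $\eta\in(0,g/2)$. By~\eqref{eq:positive}, with probability tending to one some top arm never reaches the level $-\eta/\sqrt m$. On that event $F[-\eta/\sqrt m]=\infty$.

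Next consider the level $\eta/\sqrt m$, and put $\gamma_a=\eta-\mu_a\sqrt m>0$. For $n\ge m\,v(\gamma_a)$,
\[
\prob\big(\tau_a[\eta/\sqrt m]>n\big)\le\prob\big(Y_a(n/m)>\gamma_a\big)\le e^{-\gamma_a^2n/(8m)}.
\]
So $\tau_a[\eta/\sqrt m]/m$ is stochastically dominated by $v(\gamma_a)+1/m+8E/\gamma_a^2$, where $E$ is standard exponential. The top arms contribute $O_\prob(\sqrt K\,m)=o_\prob(T)$ to $F[\eta/\sqrt m]$. The arms with mean $-1$ have $\gamma_a\ge\sqrt m$ and also contribute $o_\prob(T)$. The test arms have $\gamma_a\ge g$, and by the law of large numbers they contribute at most $(1/2+o_\prob(1))T$. Hence $F[\eta/\sqrt m]\le T$ with probability tending to one.

By Lemma~\ref{lem:level} and the continuity of $Y_a$, each test arm satisfies
\[
R_a(g+\eta)\le n_{a,T}/m\le R_a(g-2\eta)
\]
with probability tending to one, uniformly over the test arms. Letting $\eta\downarrow0$ gives $n_{a,T}/m-R_a(g)\pto0$. The sample variance is consistent, as in Section~\ref{sec:proof}. Therefore $Z_{a,T}\dto\zeta_g(R(g))$, uniformly over the test arms. The theorem follows with any $\varepsilon\le\varepsilon_0$ that is smaller than the discrepancy in~\eqref{eq:wrong}. \qed

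\section{Proof of Theorem~\ref{thm:fixed}}\label{app:fixed}

\noindent We use the notation of Section~\ref{sec:proof}. Write $\max_aU_a(\tc)=\mu^\star+G_T/x$. By Lemma~\ref{lem:level},
\begin{equation}\label{eq:GT}
G_T=\min\{g:F(g)\le T\},\qquad n_{a,\tc}=\tau_a(G_T).
\end{equation}
Let $O$ be the set of optimal arms, and let $\theta:=T/x^2=K/c^2$. For independent Brownian motions $B_a$, $a\in O$, define
\[
Y_a(s):=\frac{1+\sigma B_a(s)}s,\qquad H_a(g):=\inf\{s>0:Y_a(s)\le g\},\qquad S(g):=\sum_{a\in O}H_a(g).
\]
Each $H_a$ is nonincreasing and right-continuous, and it is strictly decreasing where finite. Its left limit is $H_a(g-)=\inf\{s:Y_a(s)<g\}$. Also, $S(g)\to0$ as $g\to\infty$, and $S(g)=\infty$ for very negative $g$. Hence $G:=\min\{g:S(g)\le\theta\}$ is well defined and finite.

With $K$ fixed, the level $G$ depends substantially on every optimal arm, so the argument of Section~\ref{sec:proof} does not apply. We use instead the fact that the evolution of the total $S$ depends on the individual counts only through their sum.

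\begin{lemma}\label{lem:exact}
For every $J\subseteq O$ with $|J|\ge2$, we have $Q\big((H_a(G))_{a\in J}\big)\sim\chi^2_{|J|-1}$.
\end{lemma}

\begin{proof}
Write $Q_J(g)=Q((H_a(g))_{a\in J})$. By~\eqref{eq:BL}, for any real $g$, the joint density of $(H_a(g))_{a\in O}$ on finite values is proportional to
\[
\exp\Big(-\frac{g^2}{2\sigma^2}\sum_{a\in O}h_a\Big)\prod_{a\in O}h_a^{-3/2}e^{-1/(2\sigma^2h_a)}.
\]
Thus the conditional law of this vector, given a finite value of $S(g)$, does not depend on $g$. By Lemma~\ref{lem:tweedie}, $Q_J(1)$ is $\chi^2_{|J|-1}$ and independent of $S(1)$. Consequently, for every real $g$, the conditional law of $Q_J(g)$ given $S(g)$ is $\chi^2_{|J|-1}$ on $\{S(g)<\infty\}$.

Fix $\eta>0$ and condition on finite values of $(H_a(g))_{a\in O}$. At time $H_a(g)$, the process $1+\sigma B_a(s)-(g-\eta)s$ equals $\eta H_a(g)$. By the strong Markov property, the increments $H_a(g-\eta)-H_a(g)$ are independent passage times over the distances $\eta H_a(g)$, for Brownian motions with a common drift and variance. Their sum has the law of one such passage time over the distance $\eta S(g)$. This remains true when the passage times can be infinite. Hence the conditional probability of $\{S(g-\eta)>\theta\}$ is a function of $S(g)$ alone.

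Let $G_\eta$ be the smallest $g\in\eta\mathbb Z$ with $S(g)\le\theta$. Then $\{G_\eta=g\}=\{S(g)\le\theta<S(g-\eta)\}$. The two preceding paragraphs give, for each Borel set $A$,
\[
\prob\big(Q_J(g)\in A,\ G_\eta=g\big)=\prob\big(\chi^2_{|J|-1}\in A\big)\,\prob(G_\eta=g).
\]
Summing over $g\in\eta\mathbb Z$ shows that $Q_J(G_\eta)\sim\chi^2_{|J|-1}$. Along $\eta=2^{-j}$ we have $G_\eta\downarrow G$, and right-continuity gives $Q_J(G_\eta)\to Q_J(G)$.
\end{proof}

\begin{lemma}\label{lem:conv}
Jointly over $a\in O$,
\[
\Big(\frac{n_{a,\tc}}{x^2},\ x(\widehat\mu_{a,\tc}-\mu^\star)\Big)\dto\Big(H_a(G),\ G-\frac1{H_a(G)}\Big).
\]
\end{lemma}

\begin{proof}
We use two almost sure properties of the limit processes.
\begin{enumerate}[label=(P\arabic*)]
\item All local minima of all the $Y_a$ have distinct values. Indeed, by time inversion the processes $u\mapsto Y_a(1/u)$ are independent Brownian motions with drift. Their minima over compact rational intervals in $(0,\infty)$ have continuous laws, and the minima of one such process over two disjoint intervals differ almost surely.
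\item For $a\in O$ and rational $q>0$, put $g=\min_{(0,q]}Y_a$. If $Y_a(q)>g$, then $S(g-)\ne\theta$. Indeed, given the other arms and $B_a$ up to time $q$, the passage time $H_a(g-)$ has no finite atom.
\end{enumerate}
By the invariance principle and Skorokhod's representation, we may assume that $x^{-1}W_a(\lfloor x^2s\rfloor)\to\sigma_aB_a(s)$ locally uniformly for all $a\in[K]$. Fix an outcome at which this convergence, (P1) and (P2) hold.

For $a\notin O$ we have $d_a\to\infty$, so $\tau_a(g)/x^2\to0$ for every $g$. For $a\in O$ and $g'>g$, we have $\limsup\tau_a(g')/x^2\le H_a(g)$. Since $S(g)<\theta$ for $g>G$, equation~\eqref{eq:GT} gives $\limsup G_T\le G$.

Take any subsequence along which $G_T\to G'\in[-\infty,G]$ and $\tau_a(G_T)/x^2\to h_a$ for all $a\in O$. Then $\sum_ah_a\le\theta$. The inequality in~\eqref{eq:tau} holds at $\tau_a(G_T)$. As $G_T$ is bounded above, this forces $h_a>0$ and $Y_a(h_a)\le G'$, so $G'$ is finite. The inequality fails at all earlier times, so
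\[
Y_a\ge G'\text{ on }(0,h_a],\qquad Y_a(h_a)=G'.
\]
Thus $h_a\ge H_a(G')$ and $S(G')\le\theta$. It follows that $G'=G$.

Suppose that $h_a>H_a(G)$ for some $a$. Then $Y_a$ has a local minimum of value $G$ at $H_a(G)$. By (P1), no $h_i$ with $i\in O$ is a local minimum of $Y_i$. Hence $h_i=H_i(G-)$ for all $i\in O$, and $S(G-)\le\theta$. The definition of $G$ gives $S(G-)\ge\theta$, so equality holds. This contradicts (P2) for a rational $q\in(H_a(G),h_a)$, at which $Y_a(q)>G$ by (P1).

Therefore $\tau_a(G_T)/x^2\to H_a(G)$ for all $a\in O$. The second coordinate converges to $\sigma B_a(H_a(G))/H_a(G)=G-1/H_a(G)$.
\end{proof}

We can now prove the theorem. By~\eqref{eq:tight} and~\eqref{eq:GT}, $G_T$ is tight. Step (a) of Section~\ref{sec:proof} therefore applies at time $\tc$ as well as at time $T$. For $a\notin O$, it gives $n_{a,\tc}\Delta_a/x\pto1$, and the standardized errors of these arms converge to independent standard normal variables. Together with Lemma~\ref{lem:conv} and the bound $n_{a,T}\le\theta x^2$, this proves (c). All counts at time $\tc$ diverge, so all sample variances are consistent.

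Write $H_a=H_a(G)$. By Lemma~\ref{lem:conv}, the statistic in (b) converges in law to
\[
\frac1{\sigma^2}\sum_{a\in J}H_a\Big(\frac1{H_a}-\frac{|J|}{\sum_{i\in J}H_i}\Big)^2=Q\big((H_a)_{a\in J}\big).
\]
Lemma~\ref{lem:exact} gives (b).

For (a), first let $a,b\in O$. The statistic converges in law to
\[
\frac{1/H_b-1/H_a}{\sigma\sqrt{1/H_a+1/H_b}}.
\]
Its square is $Q(H_a,H_b)\sim\chi_1^2$. Its law is symmetric, because $(H_a,H_b)$ is exchangeable. Hence it is $N(0,1)$.

If $a\in O$ and $b\notin O$, the error and the standard error of arm $a$ are $O_\prob(1/x)$. The standard error of arm $b$ is of exact order $x^{-1/2}$, so the normal limit for arm $b$ gives the result. If $a,b\notin O$, the statistic is asymptotically a linear combination of two independent standard normal variables, with constant coefficients whose squares sum to one. \qed

\section{Proofs of Auxiliary Results}\label{app:aux}

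\subsection*{Proof of Lemma~\ref{lem:walk}}

\noindent We drop the arm index.

(i) Let $\lambda=2|\gamma|/x$. The process $\exp(-\lambda W(n)-\lambda^2n/2)$ is a nonnegative supermartingale starting at $1$. If $\tau(g)<\infty$, its value at $\tau(g)$ is at least $e^{\lambda x}=e^{2|\gamma|}$. Ville's inequality gives the bound.

(ii) If $n\ge2x^2/\gamma$, then $\tau(g)>n$ implies $W(n)>\gamma n/(2x)$. The sub-Gaussian tail bound gives the first claim, and summation over $n$ gives the second.

(iii) Let $V(n)=x+W(n)-\gamma n/x$ and $\widetilde V(n)=V(n)+\eta n/x$. Then $\tau:=\tau(g)$ and $\tau(g-\eta)$ are the first times at which $V$ and $\widetilde V$, respectively, are nonpositive.

Put $c_1=\min\{1/16,1/(2C)\}$. Over $c_1x^2$ steps, the drift of $V$ is at most $x/2$ in absolute value. The noise has variance at most $1$, so Kolmogorov's inequality gives $\prob(\tau>c_1x^2)\ge3/4$. Also, as $x\to\infty$,
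\[
\prob\Big(\xi_n<-\frac{\eta n}{4x}\text{ for some }n>c_1x^2\Big)\le\sum_{n>c_1x^2}e^{-\eta^2c_1n/32}\longrightarrow0 .
\]
Suppose that this last event does not occur and that $c_1x^2<\tau<\infty$. Since $V(\tau-1)>0$, for large $x$ we have
\[
\widetilde V(\tau)\ge\xi_\tau-\frac Cx+\frac{\eta\tau}x\ge\frac{3\eta\tau}{4x}-\frac Cx\ge c_2x,\qquad c_2:=\eta c_1/2 .
\]
Hence, for large $x$, with probability at least $1/2$ either $\tau=\infty$, or $\tau<\infty$ and $\widetilde V(\tau)\ge c_2x$.

Put $c_0=\min\{c_2^2/16,\ c_2/(2C+2\eta)\}$. In the second case, apply the strong Markov property at $\tau$ and Kolmogorov's inequality. With conditional probability at least $3/4$, the process $\widetilde V$ stays positive for another $c_0x^2$ steps. The event in (iii) therefore has probability at least $3/8$. \qed

\subsection*{Proof of Proposition~\ref{prop:regret}}

\noindent Let $a^\star$ be an optimal arm and let $D:=\sup_n(\mu^\star-u_{a^\star}(n))_+$. Lemma~\ref{lem:walk}(i) gives $\prob(D>y/x)\le e^{-2y}$, so $\Ex D\le1/(2x)$.

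Write $N_a=n_{a,T}\ge1$. Just before its last pull, arm $a$ had index at least $\mu^\star-D$. Thus
\[
\Delta_a(N_a-1)\le W_a(N_a-1)+x+D(N_a-1),
\]
which is also true when $N_a=1$. Summing over the arms gives
\[
\sum_a\Delta_aN_a\le K+Kx+DT+\sum_aW_a(N_a)-\sum_a\xi_{a,N_a}.
\]
Let $\epsilon_t$ be the noise observed in round $t$. The sum $\sum_aW_a(N_a)=\sum_{t\le T}\epsilon_t$ has mean zero. The variables $\xi_{a,N_a}$ are $K$ distinct terms among $\epsilon_1,\ldots,\epsilon_T$. By Jensen's inequality, for $\lambda>0$,
\[
\exp\Big(-\frac\lambda K\,\Ex\sum_a\xi_{a,N_a}\Big)\le\frac1K\sum_{t\le T}\Ex\,e^{-\lambda\epsilon_t}\le m\,e^{\lambda^2/2}.
\]
Optimizing over $\lambda$ gives $-\Ex\sum_a\xi_{a,N_a}\le K\sqrt{2\log m}$, which proves the first bound. The second follows from $m\ge1$ and $2\log m\le m$. \qed

\subsection*{Proof of Corollary~\ref{cor:uniform}}

\noindent Suppose that no $r$ works for some $\varepsilon$. Then there is a sequence of problems and arms with $T/K\to\infty$ and $\rho_a\to\infty$ along which the supremum exceeds $\varepsilon$. This contradicts Theorem~\ref{thm:wald}, since convergence to a continuous distribution function is uniform.

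The same argument with $p=2$ shows that, for large $r$ and $T\ge rK$, the coverage indicators of any two arms of depth above $r$ have covariance at most $\varepsilon$. At most $r$ arms are excluded. Hence the fraction of covering intervals has mean tending to the nominal level and variance tending to zero. \qed

\subsection*{Proof of Corollary~\ref{cor:tied}}

\noindent Fix $g>0$. The variables $\tau_a(g)/x^2$, $a\in[K]$, are i.i.d. As in Step (c) of Section~\ref{sec:proof}, they converge in law to $H(g)$. Their second moments are bounded, by Lemma~\ref{lem:walk}(ii), so their mean tends to $1/g$. Chebyshev's inequality and $Kx^2=c^2T$ give $F(g)/T\pto c^2/g$.

By Lemma~\ref{lem:level}, for each small $\eta>0$ we have $\tau_a(c^2+\eta)\le n_{a,T}\le\tau_a(c^2-\eta)$ with probability tending to one. Letting $\eta\downarrow0$ as in Step (c) gives
\[
\Big(\frac{n_{a,T}}m,\ Z_{a,T}\Big)\dto\Big(c^2H(c^2),\ \frac{B(H(c^2))}{\sqrt{H(c^2)}}\Big).
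\]
The claims now follow from~\eqref{eq:BL} and Lemma~\ref{lem:ig}. \qed

\end{document}
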